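# Fréchet integrals of conditional distributions that respect sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein-Fréchet integral of the conditional distributions of a response $Y$ given a covariate $X$ provides a residual distribution without reference to a regression function. Slicing has been suggested for extending it to multivariate responses. We show what any exactly sliceable integral has to look like, whether or not it comes from a metric. We consider rules that are defined for all bounded scalar responses, depend only on the law of the random conditional distribution, and return the law of $Y$ when $Y$ is independent of $X$. A rule is coherent if its outputs for $Y$, $Y'$ and $Y+Y'$ are always the laws of two random variables and of their sum, a requirement on just three slices. We characterize all coherent rules without assuming continuity or monotonicity. Each returns the law of the residual $Y-E(Y|X)$ plus a conditionally independent term whose conditional law is determined by the regression function. The only coherent rule that sends noiseless responses to point masses is the law of $Y-E(Y|X)+EY$. The only one that preserves nonnegativity is the classical marginal. In dimension two or more, a continuous and linearly equivariant rule of this kind therefore cannot remove heteroscedasticity. The rigidity is stable: a range-preserving rule that is coherent up to an error $\eta$ is within Lévy distance $O(\eta)$ of the classical marginal for responses in $[0,1]$.

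**MSC2020 subject classifications:** Primary 62E10; secondary 62H05, 62R20.

**Keywords and phrases:** affine equivariance, conditional distribution, Fréchet integral, opinion pooling, residual distribution, slicing, Wasserstein barycenter.

## 1. Introduction and preliminaries

The Fréchet mean turns a metric on probability distributions into a way of averaging them. Gajardo, Müller and Zhou (2025) apply it to the conditional distributions $\nu(x)$ of a scalar response $Y$ given $X=x$ and obtain the Fréchet integral

$$\nu_d^*=\operatorname*{argmin}_{\omega}\,E\,d^2(\nu(X),\omega).\tag{1}$$

The $L^2$ distance between densities yields the marginal distribution of $Y$. The 2-Wasserstein distance yields the Wasserstein-Fréchet integral $\nu^*$, whose quantile function is the average of the conditional quantile functions. In a location-scale model, $\nu^*$ is the error distribution up to location and scale, even when the errors are heteroscedastic. It is thus an alternative to subtracting the regression function and pooling the residuals.

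Those authors stress that the metric in (1) is open to choice. For multivariate responses they point to slicing, which treats each one-dimensional projection separately; see also Chen and Müller (2023). Slice-wise Wasserstein barycenters need not be the projections of any distribution (Bonneel et al., 2015). This leaves open whether another metric, or a construction with no metric at all, can keep the benefits of $\nu^*$ and produce slices that fit together.

We answer this question using three slices. Suppose that the summaries of two responses and of their total are always the laws of two random variables and of their total. Suppose also that the summary is defined for all bounded responses and, like (1), depends only on the law of $\nu(X)$ and returns the law of $Y$ when $Y$ is independent of $X$. We prove that it is then the law of

$$Y-E(Y|X)+N,\tag{2}$$

where $N$ is conditionally independent of $Y$ given $X$, with a conditional law determined by the regression function. The hypotheses do not mention conditional expectations. Yet the conditional mean turns out to be the only effect of $X$ that such a summary can remove.

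The closest earlier results are in opinion pooling. McConway (1981) derived the linear pool from compatibility with all marginalizations and preservation of zero probabilities; see also Aczél and Wagner (1980) and Dietrich and List (2017). In that work, the pooled probability of an event depends only on the individual probabilities of that event. This excludes quantile averaging from the start, whereas here the output may depend on the whole input distributions in any way. Quantile averaging itself was studied by Thomas and Ross (1980) and characterized by Genest (1992), and rules between it and the linear pool were introduced by Taylor and Meng (2023). In convex geometry, Gardner, Hug and Weil (2013) characterized the operations on convex bodies that commute with all projections. Our multivariate corollary is modeled on their results. The term coherence comes from hierarchical forecasting (Ben Taieb, Taylor and Hyndman, 2017). To our knowledge, neither (2) nor a characterization of the linear pool by compatibility with sums of this kind has appeared before.

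Section 2 introduces coherent integrals and gives examples. Section 3 contains the representation theorem and its consequences for scalar and multivariate responses. Section 4 treats approximate coherence and Section 5 discusses the scope of the results. All proofs are in the Appendix.

Regarding notation, $\mathcal L(Y)$ is the law of $Y$, $P_X$ is the law of $X$ on its domain $\mathcal X$, and $*$ denotes convolution. For a response $Y$ we write $m(x)=E(Y|X=x)$ and $\varepsilon=Y-m(X)$, and $\rho_x$ is the conditional law of $\varepsilon$ given $X=x$. The letter $R$ denotes a fair random sign, independent of all variables introduced before it. Probability spaces are enlarged whenever needed.

## 2. Coherent integrals of conditional distributions

A *response* is a real random variable defined jointly with $X$. Throughout, $\mathcal R$ is one of two classes: all bounded responses, or all responses with $\operatorname{ess\,sup}_xE(|Y|^p\,|\,X=x)<\infty$ for every $p$. The second class contains Gaussian models with bounded mean and variance functions.

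A *rule* assigns to each $Y\in\mathcal R$ a Borel probability measure $\mathcal I(Y)$ on $\mathbb R$ that depends only on the joint law of $(X,Y)$. We use the following conditions.

**(C1)** If $Y$ is independent of $X$, then $\mathcal I(Y)=\mathcal L(Y)$.

**(C2)** For all jointly defined $Y,Y'\in\mathcal R$ there are random variables $Z,Z'$ with
$$Z\sim\mathcal I(Y),\qquad Z'\sim\mathcal I(Y'),\qquad Z+Z'\sim\mathcal I(Y+Y').$$

**(C3)** $\mathcal I(Y)$ depends only on the law of the random measure $\nu(X)$.

We call a rule *coherent* if it satisfies (C2). The couplings for different pairs $(Y,Y')$ need not be related to each other.

Every uniquely defined Fréchet integral (1) satisfies (C1) and (C3). Under (C3) we take $X$ uniform on $[0,1]$. This covers covariates in any standard Borel space, since each is distributed as a function of a uniform variable.

Rules for $\mathbb R^q$-valued responses with coordinates in $\mathcal R$ are defined in the same way. Coherence is necessary for computing such a rule slice by slice, even if a different method is allowed in each direction.

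**Proposition 1.** *Let $\mathcal J$ be a rule for $\mathbb R^q$-valued responses that satisfies (C1). Let $\theta_1,\theta_2$ be linearly independent and $\theta_3=\theta_1+\theta_2$. Suppose there are scalar rules $\mathcal I_j$ such that the image of $\mathcal J(\mathbf Y)$ under $y\mapsto\theta_j^Ty$ is $\mathcal I_j(\theta_j^T\mathbf Y)$, for all $\mathbf Y$ and $j=1,2,3$. Then $\mathcal I_1=\mathcal I_2=\mathcal I_3$, and this rule satisfies (C1) and (C2).*

Some metrics are defined only for densities. The next result covers this case. Fix a noise variable $U$ that has a density, satisfies $|U|\le1$, and is independent of everything else. Let $\mathcal D\subset\mathcal R$ be a class of responses with conditional densities that contains $Y+hU$ for all $Y\in\mathcal R$ and $h>0$.

**Proposition 2.** *Let $\mathcal I$ be a rule on $\mathcal D$ that satisfies (C1). Suppose that (C2) holds whenever $Y,Y',Y+Y'\in\mathcal D$ and $(Y,Y')$ has a joint conditional density. Then $\mathcal I$ extends to a rule on $\mathcal R$ that satisfies (C1) and (C2). The extension satisfies (C3) if $\mathcal I$ does.*

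**Example 1.** Let $P(X\in A)=1/2$ and $Y=R$. Let $Y'=R$ if $X\in A$ and $Y'=-R$ otherwise. Each of $Y,Y'$ is independent of $X$, so (C1) and (C2) force $\mathcal I(Y+Y')$ to be carried by $\{-2,0,2\}$. The Wasserstein-Fréchet integral of $Y+Y'$ is uniform on $\{-1,1\}$, so that rule is not coherent.

**Example 2.** For $c\in\mathbb R$ let
$$\mathcal I_c(Y)=\mathcal L\big(Y-c\{E(Y|X)-EY\}\big).\tag{3}$$
These rules satisfy (C1)–(C3). The classical marginal is $\mathcal I_0$, and $\mathcal I_1$ is the residual distribution shifted by $EY$. The latter is the Fréchet integral (1) when $d^2$ is the squared difference of the means plus the squared $L^2$ distance between the distribution functions of the centered laws.

**Example 3.** Let $N$ be independent of $(X,Y)$ and Gaussian, with mean $EY$ and standard deviation $\|m-EY\|_\infty$. The rule $\mathcal I(Y)=\mathcal L(\varepsilon+N)$ satisfies (C1)–(C3). For (C2), the three standard deviations obey the triangle inequalities, so they belong to two jointly Gaussian variables and their sum. The term $N$ in (2) can therefore be random.

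## 3. Representation of coherent integrals

### 3.1. The general form

The main result describes all rules that satisfy (C1) and (C2). Regression functions are bounded and are identified when they agree almost everywhere.

**Theorem 3.1.** *Suppose either that $X$ takes finitely many values, or that $X$ is uniform on $[0,1]$ and the rule $\mathcal I$ satisfies (C3). Then $\mathcal I$ satisfies (C1) and (C2) on $\mathcal R$ if and only if*
$$\mathcal I(Y)=\int_{\mathcal X}\rho_x*\kappa_m(x)\,w(dx),\qquad Y\in\mathcal R,\tag{4}$$
*for a probability measure $w\ll P_X$ and Markov kernels $\kappa_m$, indexed by the regression function $m$, with the following properties.*

**(K1)** *If $m$ equals a constant $c$, then $\kappa_m(x)=\delta_c$.*

**(K2)** *For all $m,m'$ there are $X^*\sim w$ and $N,N'$ such that, given $X^*=x$, the variables $N$, $N'$ and $N+N'$ have laws $\kappa_m(x)$, $\kappa_{m'}(x)$ and $\kappa_{m+m'}(x)$.*

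*In the uniform case $w=P_X$, so that $\mathcal I(Y)$ is the law of (2).*

Two facts drive the proof. First, a response with constant conditional mean is a finite sum of responses that are each independent of $X$. This is how the conditional mean enters. Second, add $tB$ to a response, where $B$ is a Bernoulli variable independent of $X$. The characteristic function of the output at a point $s$ is then periodic in $t$. Comparing two nearby values of $s$ with irrational ratio shows that it is affine in $e^{\mathrm ist}$.

The finite case does not require (C3). It therefore applies to weighted barycenters and to the fitted values of Fréchet regression with a fixed design. If such a method is coherent, then on inputs with a common mean it is a mixture with fixed nonnegative weights.

### 3.2. The marginal, the residual distribution and iterated integration

Write $\bigoplus_i\lambda_i\nu_i$ for the output of a rule satisfying (C3) when $\nu(X)$ equals $\nu_i$ with probability $\lambda_i$, $i=1,\dots,k$. We say that the rule *can be iterated* if its outputs are laws of members of $\mathcal R$ and, for finite families,
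$$\bigoplus_i\lambda_i\Big(\bigoplus_j\lambda_{ij}\nu_{ij}\Big)=\bigoplus_{i,j}\lambda_i\lambda_{ij}\,\nu_{ij}.\tag{5}$$
This means that two discrete covariates can be integrated out one after the other.

**Corollary 3.2.** *Let $\mathcal I$ satisfy (C1)–(C3) on $\mathcal R$.*

*(a) If $E(Y|X)$ is constant, then $\mathcal I(Y)=\mathcal L(Y)$.*

*(b) If $\mathcal I(g(X))$ is a point mass for every bounded $g$, then $\mathcal I=\mathcal I_1$.*

*(c) If $\mathcal I(Y)$ is carried by $[0,\infty)$ whenever $Y\ge0$, then $\mathcal I=\mathcal I_0$.*

*(d) If $\mathcal I$ can be iterated and commutes with $y\mapsto ay$ for $a>0$, then $\mathcal I=\mathcal I_c$ for some $c\in\mathbb R$.*

Each of the rules named in (b)–(d) has the property that characterizes it. The Wasserstein-Fréchet integral has all three properties, but no rule satisfying (C1)–(C3) has both those in (b) and (c). For a finite covariate, the proof of (c) does not use (C3) and gives the linear pool $\sum_iw_i\nu_i$.

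Part (a) shows that heteroscedasticity cannot be removed. Let $Y=\sigma(X)e$, where $e$ is centered, nondegenerate and independent of $X$, and $\sigma(X)>0$ is not constant. The kurtosis of $\mathcal L(Y)$ exceeds that of $e$ by the factor $E\sigma^4(X)/\{E\sigma^2(X)\}^2$. Hence the output lies outside the location-scale family of $e$.

### 3.3. Multivariate responses

A rule $\mathcal J$ for $\mathbb R^q$-valued responses is *linearly equivariant* if $\mathcal J(A\mathbf Y)$ is the image of $\mathcal J(\mathbf Y)$ under $A$ for every invertible matrix $A$. We call it *continuous* if, for each $\mathbf Y$, the map $A\mapsto\mathcal J(A\mathbf Y)$ is weakly continuous on the set of all $q\times q$ matrices, including the singular ones.

**Corollary 3.3.** *Let $q\ge2$ and let $\mathcal J$ be a continuous, linearly equivariant rule that satisfies (C1) and (C3). Then $\mathcal J(\mathbf Y)=\mathcal L(\mathbf Y)$ whenever $E(\mathbf Y|X)$ is constant. If $\mathcal J$ also sends bounded functions of $X$ to point masses, then for all $\mathbf Y$*
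$$\mathcal J(\mathbf Y)=\mathcal L\big(\mathbf Y-E(\mathbf Y|X)+E\mathbf Y\big).$$

For $q=1$ the Wasserstein-Fréchet integral satisfies all the other hypotheses and neither conclusion. It thus has no multivariate counterpart that keeps these properties and reproduces scale families.

## 4. Approximately coherent integrals

In practice, slices that do not fit together are adjusted afterwards, and one may hope that a small adjustment is enough. We say that a rule is *$\eta$-coherent* if, for all responses with $|Y|,|Y'|\le4$, there are $Z\sim\mathcal I(Y)$, $Z'\sim\mathcal I(Y')$ and $Z''\sim\mathcal I(Y+Y')$ with
$$P(|Z+Z'-Z''|>\eta)\le\eta.$$
A rule is *range preserving* if $\mathcal I(Y)$ is carried by $[a,b]$ whenever $a\le Y\le b$. Let $d_L$ denote the Lévy distance.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\mathcal I$ be an $\eta$-coherent rule on the bounded responses that satisfies (C1) and (C3), where $\eta>0$. Let $0\le Y\le1$.*

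*(a) If $\mathcal I$ is range preserving, then $d_L(\mathcal I(Y),\mathcal L(Y))\le C\eta$.*

*(b) If $E(Y|X)$ is constant, then $d_L(\mathcal I(Y),\mathcal L(Y))\le C\sqrt\eta$.*

The order in (a) is optimal. The rule $(1-\eta)\mathcal L(Y)+\eta\nu^*$ is $\eta$-coherent and range preserving. For $Y=1\{X\le1/2\}$ its output is at distance $\eta/2$ from $\mathcal L(Y)$.

By (a), a range-preserving rule that departs from the marginal for one response must violate coherence by a proportional amount for some pair of responses.

## 5. Discussion

The Wasserstein-Fréchet integral was proposed as a way around residuals from a regression function. Corollary 3.2 shows that these residuals are forced once a summary must remove a deterministic effect of the covariate and respect sums, whatever the metric. Multivariate Wasserstein barycenters and adjusted slice-wise barycenters remain legitimate summaries, but their projections will in general disagree with the corresponding univariate analyses.

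The results require a rich domain. If $(Y,Y')$ is restricted to be conditionally Gaussian, the Wasserstein-Fréchet integral satisfies (C2), because averaging standard deviations preserves the triangle inequalities. Proposition 2 permits smooth densities, but it needs multimodal ones. We do not know which rules are coherent on log-concave conditional laws, nor whether the exponent in Theorem 4.1(b) can be improved.

## Appendix A: Proofs of theorems and ancillary results

### A.1. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Choose $e_1,e_2$ with $\theta_i^Te_j=1\{i=j\}$ for $i,j\in\{1,2\}$, and put $\mathbf Y=Ye_1+Y'e_2$. Projecting $\mathcal J(\mathbf Y)$ shows that $\mathcal I_1(Y)$, $\mathcal I_2(Y')$ and $\mathcal I_3(Y+Y')$ are the laws of two variables and their sum. Taking one response independent of $X$ and the other zero gives (C1) for $\mathcal I_1$ and $\mathcal I_2$. In particular $\mathcal I_1(0)=\mathcal I_2(0)=\delta_0$. Now $Y'=0$ gives $\mathcal I_3=\mathcal I_1$, and $Y=0$ gives $\mathcal I_3=\mathcal I_2$. □

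*Proof of Proposition 2.* Let $U'$ be an independent copy of $U$. Apply (C2) to $(Y+hU,h'U')$ and to $(Y+h'U',hU)$. In Prokhorov distance, $\mathcal I(Y+hU+h'U')$ is then within $h'$ of $\mathcal I(Y+hU)$ and within $h$ of $\mathcal I(Y+h'U')$. By completeness, $\mathcal I(Y+hU)$ has a weak limit $\bar{\mathcal I}(Y)$ as $h\to0$.

For $Y\in\mathcal D$, the pair $(Y,hU)$ shows that $\bar{\mathcal I}(Y)=\mathcal I(Y)$. Conditions (C1) and (C3) pass to the limit. The couplings given by (C2) for $(Y+hU,Y'+hU')$ are tight as $h\to0$, and any limit point verifies (C2) for $\bar{\mathcal I}$. □

### A.2. Auxiliary lemmas

The first lemma uses the two-point decomposition familiar from Skorokhod embedding (Kallenberg, 2002) and Archimedes' theorem on projections of the sphere. Related decompositions are due to Kwapień (1984) and Mao, Wang and Wang (2019). Approximation by variables independent of a $\sigma$-field is studied by Delbaen and Majumdar (2023).

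**Lemma A.1.** *Let $u\in\mathcal R$ satisfy $E(u|X)=0$.*

*(a) Suppose $u$ takes values in an interval of length $\ell$. Then $u=G'-G$, where $|G|,|G'|\le\ell/2$ and $G,G'$ have the same conditional law given $X$. Also $u=U_1+\dots+U_4$, where each $U_j$ is independent of $X$ and uniform on $[-\ell/4,\ell/4]$.*

*(b) In general, $u$ is a sum of five members of $\mathcal R$, each independent of $X$.*

*Proof.* It suffices to construct the variables so that $(X,u)$ has the correct law. They can then be transferred to an extension of the given space.

A centered law $\rho\neq\delta_0$ is a mixture of $\delta_0$, with weight $\rho\{0\}$, and the centered laws on $\{-a,b\}$, $a,b>0$, with mixing measure
$$(a+b)\,\rho(-da)\,\rho(db)\Big/\int y_+\,\rho(dy).\tag{6}$$
Given $X$, draw $(a,b)$ in this way from the conditional law of $u$, with $a=b=0$ for $\delta_0$. Put $L=a+b$. Suppose that we have a variable $L^*\ge L$ that is independent of $X$. In (a) take $L^*=\ell$.

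Given $(X,a,b,L^*)$, let $G$ be uniform on $[-L/2,L/2]$. Set $u=b$ if $G<a-L/2$ and $u=-a$ otherwise. Then $u$ has the required conditional law, and $G'=G+u$ is again uniform on $[-L/2,L/2]$.

Choose $v_1,v_2\in\mathbb R^3$ with $|v_1|=|v_2|=L^*/4$ and $|v_1+v_2|=L/2$. If $\Omega$ is uniform on the unit sphere, then $v^T\Omega$ is uniform on $[-|v|,|v|]$. Hence each of $G'$ and $-G$ is a sum of two variables that are conditionally uniform on $[-L^*/4,L^*/4]$. Each of these four variables is independent of $X$. This proves (a), and (b) for the bounded class.

For the other class, write $u=(u+R)-R$ and apply the construction to $u+R$. Since $E(|u+R|\,|\,X)\ge1$, the denominator in (6) is at least $1/2$. Therefore
$$E(L^p|X)\le2^{p+1}E(|u+R|^{p+1}\,|\,X)\le C_p$$
for constants $C_p$. Write $L$ as its conditional quantile function evaluated at a uniform variable $V$ independent of $X$. Markov's inequality gives
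$$L\le L^*:=\inf_{p\in\mathbb N}\{C_p/(1-V)\}^{1/p}.$$
This $L^*$ is independent of $X$ and has moments of all orders, so the four summands lie in $\mathcal R$. □

In the next three lemmas, $\mathcal I$ satisfies (C1) and (C2), and $\varphi_s(Y)=\int e^{\mathrm isz}\,\mathcal I(Y)(dz)$. If $U\in\mathcal R$ is independent of $X$, then however it depends on $Y$,
$$|\varphi_s(Y+U)-\varphi_s(Y)|\le E|e^{\mathrm isU}-1|.\tag{7}$$
Condition (C2) for the pairs $(Y,c)$ and $(Y,-Y)$ also shows that $\mathcal I$ commutes with shifts and with reflection.

**Lemma A.2.** *Let $Y,u\in\mathcal R$, $E(u|X)=0$ and $E(|u|\,|\,X)\le\alpha^2$, where $0<\alpha<1$. Then*
$$|\varphi_s(Y+u)-\varphi_s(Y)|\le(10+2|s|)\alpha.$$

*Proof.* Since $P(|u|>\alpha\,|\,X)\le\alpha$, randomization gives an event $F\supset\{|u|>\alpha\}$ with $P(F|X)=\alpha$. Put $g(X)=E(u1_F|X)/\alpha$, so that $|g|\le\alpha$. Let $u_1=(u-g(X))1_F$ and $u_2=u-u_1$.

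We have $E(u_2|X)=0$ and $|u_2|\le\alpha$. By Lemma A.1(a) and (7), adding $u_2$ changes $\varphi_s$ by at most $2|s|\alpha$.

Apply Lemma A.1(b) to $u-g(X)$ under $P(\cdot|F)$, and extend the summands by zero outside $F$. Since $F$ is independent of $X$, this writes $u_1$ as a sum of five members of $\mathcal R$ that are each independent of $X$ and vanish outside $F$. By (7), each changes $\varphi_s$ by at most $2\alpha$. □

**Lemma A.3.** *Let $Y\in\mathcal R$, let $B\in\{0,1\}$ be independent of $X$, and let $s\ne0$. There is $\beta\in\mathbb C$ such that*
$$\varphi_s(Y+tB)=\varphi_s(Y)+\beta(e^{\mathrm ist}-1),\qquad t\in\mathbb R.$$

*Proof.* By (7),
$$|\varphi_s(Y+t'B)-\varphi_s(Y+tB)|\le|e^{\mathrm ist'}-e^{\mathrm ist}|.$$
Thus $\varphi_s(Y+tB)-\varphi_s(Y)=H_s(e^{\mathrm ist})$ for a continuous function $H_s$ on the unit circle with $H_s(1)=0$. We must show that $g_s(z)=H_s(z)/(z-1)$ is constant for $z\ne1$.

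For each $t\neq0$, (C1) and (C2) give $Z_t\sim\mathcal I(Y)$ and $B_t\in\{0,1\}$ with $Z_t+tB_t\sim\mathcal I(Y+tB)$. This coupling does not depend on $s$, and
$$g_s(e^{\mathrm ist})=E(B_te^{\mathrm isZ_t})\quad\text{whenever } e^{\mathrm ist}\ne1.$$
Consequently, whenever the left side is defined,
$$|g_s(e^{\mathrm ist})-g_{s'}(e^{\mathrm is't})|\le\omega(s-s'):=\int|e^{\mathrm i(s-s')y}-1|\,\mathcal I(Y)(dy).$$

If $s'/s$ is irrational, the points $(e^{\mathrm ist},e^{\mathrm is't})$ are dense in the torus by Kronecker's theorem. By continuity, $|g_s(z)-g_{s'}(z')|\le\omega(s-s')$ for all $z,z'\ne1$. Any two values of $g_s$ therefore differ by at most $2\omega(s-s')$. This bound tends to zero as $s'\to s$. □

Call a residual *elementary* if there are a Borel partition $A_1,\dots,A_k$ of $\mathcal X$ and an even $n$ such that, on each $A_i$, its conditional law is a fixed centered law $\rho_i=n^{-1}\sum_{j=1}^n\delta_{v_{ij}}$. For fixed $m$ and $s\ne0$, define
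$$c_s(A)=\varphi_s\Big(m(X)+\frac{\pi}{2s}R\,1\{X\notin A\}\Big).$$

**Lemma A.4.** *For every elementary residual $\varepsilon$ and $s\neq0$,*
$$\varphi_s(m(X)+\varepsilon)=\sum_{i=1}^kc_s(A_i)\int e^{\mathrm isy}\rho_i(dy).\tag{8}$$

*Proof.* Let $\mathcal V$ be the space of real $k\times n$ matrices whose rows have equal sums. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $X$. For $v\in\mathcal V$, put $Y_v=m(X)+v_{iJ}$ on $\{X\in A_i\}$, and let $\Phi(v)=\varphi_s(Y_v)$.

Let $\mathcal U$ be the set of zero-one matrices with exactly one 1 in each row. It spans $\mathcal V$. For $u\in\mathcal U$, the variable $Y_u-m(X)$ is Bernoulli with conditional mean $1/n$, so it is independent of $X$. By Lemma A.3,
$$t\mapsto\Phi(v+tu)\ \text{ lies in }\operatorname{span}\{1,e^{\mathrm ist}\}\qquad(v\in\mathcal V,\ u\in\mathcal U).\tag{9}$$
Choose a basis of $\mathcal V$ from $\mathcal U$ and interpolate in one coordinate at a time. This gives a finite expansion
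$$\Phi(v)=\sum_\xi a_\xi e^{\mathrm is\xi(v)},\qquad a_\xi\ne0,$$
over distinct real linear forms $\xi$ on $\mathcal V$.

By (9), the operator $\partial_u(\partial_u-\mathrm is)$ annihilates $\Phi$ for every $u\in\mathcal U$. Distinct exponentials are linearly independent, so $\xi(u)\in\{0,1\}$ for every $\xi$ in the expansion. If $\mathbf 1$ is the matrix of ones, then $\Phi(v+t\mathbf 1)=e^{\mathrm ist}\Phi(v)$, so also $\xi(\mathbf 1)=1$.

Write $\xi(v)=\sum_{i,j}\xi_{ij}v_{ij}$. If $u$ has its ones in positions $(i,j_i)$, then $\xi(u)=\sum_i\xi_{ij_i}$. Each row range $\max_j\xi_{ij}-\min_j\xi_{ij}$ is therefore 0 or 1, and these ranges add up to at most 1. Hence there are a row $i$ and a set $S$ with $\xi(u)=1\{j_i\in S\}$ on $\mathcal U$. It follows that $\xi(v)=\sum_{j\in S}v_{ij}$ on $\mathcal V$, and $\xi(\mathbf 1)=1$ gives $|S|=1$. Thus
$$\Phi(v)=\sum_{i,j}a_{ij}e^{\mathrm isv_{ij}}.$$

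The forms $v\mapsto v_{ij}$ are distinct on $\mathcal V$. Permuting the entries of a row does not change the law of $(X,Y_v)$, so $a_{ij}$ does not depend on $j$. Finally, let row $i$ be zero and let every other row consist of equally many entries $\pi/(2s)$ and $-\pi/(2s)$. This gives $na_{ij}=c_s(A_i)$. □

### A.3. Proof of Theorem 3.1

Suppose first that (4), (K1) and (K2) hold. Then (C1) is immediate. For (C2), take $(X^*,N,N')$ from (K2). Draw $(\varepsilon,\varepsilon')$ from the joint conditional law of the two residuals at $X^*$, conditionally independently of $(N,N')$. Then $Z=\varepsilon+N$ and $Z'=\varepsilon'+N'$ have the required laws.

Now assume (C1) and (C2).

*Step 1: the coefficients come from measures.* Fix $m$ and a Borel set $A$. Let $\mu_t=\mathcal I(m(X)+tR1\{X\notin A\})$. By (8), its characteristic function is
$$\hat\mu_t(s)=c_s(A)+c_s(A^c)\cos(st),\qquad s\ne0.$$
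Solving these equations for $t=0$ and a suitable second value of $t$ shows that $c_s(A)$ is continuous in $s\ne0$. By definition it is bounded by 1.

Let $K_m(A)$ be a vague limit point of $\mu_t$ as $t\to\infty$. It is a nonnegative measure of mass at most 1. Integrate a Schwartz function against $\mu_t$, and use Parseval's identity and the Riemann–Lebesgue lemma. This shows that the Fourier transform of $K_m(A)$ equals $c_s(A)$ for almost every $s$, and hence for all $s\ne0$.

By (8), $c_s$ is finitely additive and vanishes on $P_X$-null sets. The same then holds for $K_m$. Moreover $K_m(\mathcal X)=\mathcal I(m(X))$, and for elementary residuals
$$\mathcal I(m(X)+\varepsilon)=\sum_iK_m(A_i)*\rho_i.\tag{10}$$

*Step 2: weights and kernels.* Let $w_m(A)$ be the mass of $K_m(A)$. If $Z_t\sim\mu_t$, then by (10) the law of $Z_t/t$ tends to
$$w_m(A)\delta_0+\tfrac12w_m(A^c)(\delta_{-1}+\delta_1).$$
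By (C2) for the pair $(m(X),tR1\{X\notin A\})$, this limit is the same as for $m=0$. So $w_m=w$ does not depend on $m$.

In the uniform case, $w(A)$ is the mass at zero of $\mathcal I(R1\{X\notin A\})$. By (C3) it is a function of $P_X(A)$. This function is additive, nonnegative and equal to 1 at 1, so $w=P_X$. In both cases $w$ is countably additive.

For each Borel set $D\subset\mathbb R$, the set function $A\mapsto K_m(A)(D)$ is dominated by $w$, so it is a measure. Taking Radon–Nikodym derivatives for half-lines $D$ with rational endpoints gives a Markov kernel $\kappa_m$ with
$$K_m(A)=\int_A\kappa_m(x)\,w(dx).$$
If $m$ is the constant $c$, then $K_m(\mathcal X)=\delta_c$, which gives (K1).

*Step 3: general residuals.* Equation (10) is (4) for elementary residuals. In general, write $\varepsilon=Q_X(V)$, where $Q_x$ is the quantile function of $\rho_x$ and $V$ is uniform and independent of $X$.

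Replace $Q_x$ by its averages over $n$ equal subintervals, with $n$ even. Since $Q_x$ is monotone, this changes it by at most $6\|Q_x\|_{L^2}n^{-1/2}$ in $L^1(0,1)$. The vector of these averages is a bounded measurable function of $x$ whose entries sum to zero. Approximate it uniformly by a simple function with the same property.

This yields elementary residuals $\varepsilon_n$ with $E(|\varepsilon-\varepsilon_n|\,|\,X)\to0$ uniformly. The characteristic functions of the left side of (4) converge by Lemma A.2. Those of the right side converge because $w\ll P_X$. This proves (4).

*Step 4: property (K2).* Fix $A$ and let $(Z_t,Z_t')$ be given by (C2) for the responses
$$m(X)+tR1\{X\notin A\},\qquad m'(X)+tR1\{X\notin A\}.$$
By (10), with probability tending to one as $t\to\infty$, both $Z_t/t$ and $Z_t'/t$ are within $1/8$ of $\{0,\pm1\}$, and their sum is within $1/4$ of $\{0,\pm2\}$.

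The events $\{|Z_t|\le t/4\}$ and $\{|Z'_t|\le t/4\}$ therefore agree up to probability $o(1)$. Their intersection is contained in $\{|Z_t+Z_t'|\le t/2\}$. All three probabilities tend to $w(A)$, so all three events agree up to probability $o(1)$. Restrict the law of $(Z_t,Z_t')$ to the first event and take a weak limit point $\pi_A$. Its images under the two coordinates and their sum are $K_m(A)$, $K_{m'}(A)$ and $K_{m+m'}(A)$.

Now form $\sum_Aw(\cdot|A)\otimes\pi_A$ over the cells of a partition that have $w(A)>0$. For finite $\mathcal X$, the partition into points gives the law required in (K2). For $\mathcal X=[0,1]$, take a weak limit point along the dyadic partitions. □

### A.4. Proof of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Part (a) follows from (4) and (K1).

Suppose that $\mathcal I(g(X))$ has a mean $M(g)$ for every bounded $g$, as it does in (b) and (d). Then $M$ is additive, depends only on the law of $g(X)$, and fixes constants. By Lemma A.1(a) with a trivial covariate, $g(X)-Eg(X)$ is distributed as $G'-G$ for bounded $G,G'$ with a common law. Realizing $(G,G')$ as a function of $X$ gives
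$$M(g)=Eg(X).\tag{11}$$

(b) By (11), $K_m(\mathcal X)=\delta_{EY}$. So $\kappa_m(x)=\delta_{EY}$ almost everywhere.

(c) Since $\mathcal I$ commutes with shifts and reflection, it is range preserving. Take $b>\|m\|_\infty$ and a response $Y\in\{-b,b\}$ with regression function $m$. Both values have positive conditional probability. In (2), the variable $N-m(X)$ is conditionally independent of $Y$, and $Y+N-m(X)\in[-b,b]$. Hence $N=m(X)$.

(d) For weights $\lambda_i$ and laws $\nu_i$ with means $m_i$, formula (4) reads
$$\bigoplus_i\lambda_i\nu_i=\sum_i\lambda_i\,\nu_i*\tau_i,$$
where the probability measures $\tau_i$ depend only on the weights and means. Each $\tau_i$ is identified by varying $\nu_i$ with its mean fixed. By (11), the output has mean $\bar m=\sum_i\lambda_im_i$.

Pooling all groups other than $i$ first, as (5) allows, shows that $\tau_i=\tau(\lambda_i,m_i,\bar m)$. Splitting group $i$ into two identical groups shows that $\lambda\tau(\lambda,m_i,\bar m)$ is additive in $\lambda\in(0,1)$. It is nonnegative, so $\tau$ does not depend on $\lambda$. By shift equivariance we may write $\tau_i=\tau(m_i-\bar m)$, and (a) gives $\tau(0)=\delta_0$.

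Now take three groups and pool the first two first. Then (5) gives $\tau(t+t')=\tau(t)*\tau(t')$ for all real $t,t'$. Taking $t'=-t$ shows that $\tau(t)=\delta_{\gamma(t)}$ for an odd function $\gamma$. Consider two groups with means $a>0$ and $-b<0$ and weights proportional to $b$ and $a$. The output has mean zero, so $b\gamma(a)=a\gamma(b)$. Thus $\gamma(t)=-ct$ for some $c$, and $\mathcal I=\mathcal I_c$ on finite families.

By the approximation in Step 3 above, $\mathcal I(Y)=\mathcal I_c(Y)$ whenever $m$ is simple. For general $m$, choose a centered $g$ with values in an interval of length $\ell$ such that $m-g$ is simple. By Lemma A.1(a) with a trivial covariate, (C2) and (C3), $\mathcal I(g(X))$ is the law of a sum of four variables, each with law $\mathcal I(\ell(X-1/2)/2)$. By scale equivariance it tends to $\delta_0$ as $\ell\to0$. Condition (C2) for the pair $(Y-g(X),g(X))$ completes the proof. □

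*Proof of Corollary 3.3.* Invertible matrices are dense, so by continuity $\mathcal J$ commutes with every $q\times q$ matrix. This step follows Lemma 4.1 of Gardner, Hug and Weil (2013).

Let $e_1$ be the first unit vector and let $\mathcal I(Y)$ be the first marginal of $\mathcal J(Ye_1)$. Applying the matrix $e_1\theta^T$ shows that the projection of $\mathcal J(\mathbf Y)$ on $\theta$ is $\mathcal I(\theta^T\mathbf Y)$. By Proposition 1, $\mathcal I$ satisfies (C1) and (C2), and it inherits (C3). Both claims now follow from Corollary 3.2(a), (b) and the Cramér–Wold theorem. □

### A.5. Proof of Theorem 4.1

In case (a), let $\mathcal C$ be the class of bounded responses and put $r=\eta$. In case (b), let $\mathcal C$ consist of the bounded responses with constant conditional mean and put $r=14\sqrt\eta$. We prove the bound $227r$, so we may assume $r<1/40$. Then $\eta\le r$. The symbol $Z_S$ denotes a variable with law $\mathcal I(S)$. Couplings that share one marginal are glued along it.

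*Step 1: ranges.* If $S\in\mathcal C$ takes values in $[a,b]\subset[-3,3]$, then
$$P(a-r\le Z_S\le b+r)\ge1-r.\tag{12}$$
In case (a) this holds by assumption.

In case (b) we may assume $a<b$. Let $n=\lceil\eta^{-1/2}\rceil$, so that $n\ge12$. Round $S$ at random and without bias to an adjacent grid point $\tilde S=a+K(b-a)/n$, where $K\in\{0,\dots,n\}$. Choose a uniformly random subset of $\{1,\dots,n\}$ of size $K$. Put $\xi_j=b/n$ for $j$ in this subset and $\xi_j=a/n$ otherwise. Then $\tilde S=\sum_j\xi_j$, and each $\xi_j$ is independent of $X$ because $E(K|X)$ is constant.

By Lemma A.1(a), $S-\tilde S$ is a sum of four variables that are each independent of $X$ and bounded by $3/n$. All partial sums of these $n+4$ variables are bounded by 4. Apply $\eta$-coherence $n+3$ times, together with (C1). Outside an event of probability $(n+3)\eta$, the variable $Z_S$ is within $12/n+(n+3)\eta\le r$ of $[a,b]$. This proves (12).

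*Step 2: marking an event.* For an event $F$, put $T=2R1_F$ and
$$\psi(F)=P(|Z_{2T}|>2).$$
We have $T=R+R'$, where $R'=R(2\cdot1_F-1)$ is also a fair sign independent of $X$. So $Z_T$ is within $r$ of $\{0,\pm2\}$, and $Z_{2T}$ is within $r$ of $\{0,\pm4\}$, each with probability at least $1-r$.

Let $Y\in\mathcal C$ satisfy $0\le Y\le1$, and suppose that $Y\in[a,b]\subset[0,1]$ on $F$. We claim that
$$P(a-5r\le Z_Y\le b+5r)\ge\psi(F)-7r.\tag{13}$$
The responses $S=Y+T$ and $S'=Y-T$ lie in $\mathcal C$, take values in $[a-2,b+2]$, and satisfy $S=S'+2T$. Glue the couplings for $(Y,T)$ and $(S',2T)$ along $Z_S$. Outside an event of probability $7r$, the two statements on $Z_T$ and $Z_{2T}$ hold, the range bounds in (12) hold for $Y$, $S$ and $S'$, and
$$|Z_S-Z_Y-Z_T|\le r,\qquad|Z_S-Z_{S'}-Z_{2T}|\le r.$$

Suppose in addition that $Z_{2T}>2$. Then $Z_{2T}\ge4-r$, and so
$$a+2-3r\le Z_S\le b+2+r.$$
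Since $Z_Y\le1+r$, we get $Z_T\ge1-5r$, and hence $|Z_T-2|\le r$. Thus $Z_Y\in[a-5r,b+3r]$. In the same way, $Z_{2T}<-2$ implies $Z_Y\in[a-3r,b+5r]$. This proves (13).

*Step 3: $\psi$ is nearly additive.* Let $F_1,F_2$ be disjoint. Approximate coherence for $(4R1_{F_1},4R1_{F_2})$ gives
$$\psi(F_1\cup F_2)\le\psi(F_1)+\psi(F_2)+3r.\tag{14}$$
For the reverse bound, let $F_0=(F_1\cup F_2)^c$ and let $R_0$ be a further independent sign. The response
$$\tfrac12+R_0\big(\tfrac141_{F_1}+\tfrac121_{F_2}\big)$$
lies in $\mathcal C$ and takes values in $\{0,\frac14,\frac12,\frac34,1\}$. Apply (13) to its five level sets. The five intervals are disjoint, so the five values of $\psi$ add up to at most $1+35r$. Using (14) twice,
$$\psi(F_0)+\psi(F_1)+\psi(F_2)\le1+41r.$$
By (C1) and (14), $1\le\psi(F_0)+\psi(F_1\cup F_2)+3r$. Therefore
$$|\psi(F_1\cup F_2)-\psi(F_1)-\psi(F_2)|\le44r.\tag{15}$$

*Step 4: $\psi$ is close to $P$.* By (C3), $\psi(F)=\Psi(p)$ depends only on the law of $p(X)=P(F|X)$. By (C1), $\Psi$ fixes constants. By (15), $\Psi$ is additive up to $44r$ on pairs of nonnegative functions whose sum is at most 1.

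Let $\bar p=P(F)$. Apply Lemma A.1(a) with a trivial covariate and $\ell=1$. After replacing $p$ by a function with the same law, we obtain $p+g=\bar p+g'$, where $g,g'$ take values in $[0,1]$ and have the same law. Dividing this identity by 2 and applying $\Psi$ gives $|\Psi(p/2)-\bar p/2|\le88r$. Since $|\Psi(p)-2\Psi(p/2)|\le44r$, we have $|\psi(F)-P(F)|\le220r$.

With (13), this yields
$$P(a-5r\le Z_Y\le b+5r)\ge P(a\le Y\le b)-227r,\qquad0\le a\le b\le1.$$
Taking $a=0$ and then $b=1$ gives $d_L(\mathcal I(Y),\mathcal L(Y))\le227r$. □

## References

Aczél, J. and Wagner, C. (1980). A characterization of weighted arithmetic means. *SIAM Journal on Algebraic and Discrete Methods* **1** 259–260.

Ben Taieb, S., Taylor, J. W. and Hyndman, R. J. (2017). Coherent probabilistic forecasts for hierarchical time series. In *Proceedings of the 34th International Conference on Machine Learning* 3348–3357.

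Bonneel, N., Rabin, J., Peyré, G. and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision* **51** 22–45.

Chen, H. and Müller, H.-G. (2023). Sliced Wasserstein regression. *arXiv preprint arXiv:2306.10601*.

Delbaen, F. and Majumdar, C. (2023). Approximation with independent variables. *Frontiers of Mathematical Finance* **2** 141–149.

Dietrich, F. and List, C. (2017). Probabilistic opinion pooling generalized. Part one: general agendas. *Social Choice and Welfare* **48** 747–786.

Gajardo, Á., Müller, H.-G. and Zhou, H. (2025). Wasserstein-Fréchet integration of conditional distributions. *Electronic Journal of Statistics* **19** 1722–1783.

Gardner, R. J., Hug, D. and Weil, W. (2013). Operations between sets in geometry. *Journal of the European Mathematical Society* **15** 2297–2352.

Genest, C. (1992). Vincentization revisited. *The Annals of Statistics* **20** 1137–1142.

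Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

Kwapień, S. (1984). Linear functionals invariant under measure preserving transformations. *Mathematische Nachrichten* **119** 175–179.

Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. *Journal of Applied Probability* **56** 918–936.

McConway, K. J. (1981). Marginalization and linear opinion pools. *Journal of the American Statistical Association* **76** 410–414.

Taylor, J. W. and Meng, X. (2023). Angular combining of forecasts of probability distributions. *arXiv preprint arXiv:2305.16735*.

Thomas, E. A. C. and Ross, B. H. (1980). On appropriate procedures for combining probability distributions within the same family. *Journal of Mathematical Psychology* **21** 136–152.
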